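# Every Layer Adds Long-Term Memory to Orthogonal Recurrent Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Ziv's thesis proves that two recurrent layers model richer long-term dependencies than one, and conjectures that each further layer helps again. The proof concerns Recurrent Arithmetic Circuits, whereas the supporting experiments use orthogonal Recurrent Neural Networks (RNNs). We prove a separation between every two consecutive depths for orthogonal RNNs themselves. For each $L$ we give a variant of the Copying Memory Task that one orthogonal ReLU network, with $L+1$ layers of 24 channels, solves for data of unlimited length, with bounded states and unit margin. Under the same requirements, the accuracy of a depth-$L$ network of any fixed width falls to chance. The lower bound holds for arbitrary non-linear layers that are non-expansive in their own state. It is nearly tight: with positional encodings and polynomially bounded weights and states, $L$ layers of $R$ channels can memorize $R^{L+o(1)}$ bits on this task. Finally, we show that the approximate Start-End separation rank of bounded orthogonal RNNs is at most $T^{RL(L-1)/2}$, up to a constant, and reaches $T^{\Omega(R)}$ at depth two. Comparing these ranks therefore detects the first step of the hierarchy and no later one.

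# Chapter 1. Introduction

Stacking recurrent layers tends to improve performance on tasks that require long memory. Ziv [16], extending joint work with Levine, Sharir and Shashua [7], explains this through the *Start-End separation rank*, which measures the dependence between the two halves of an input of length $T$. For Recurrent Arithmetic Circuits (RACs), this rank is bounded in $T$ at depth one and grows polynomially at depth two. Further growth with depth is left as a conjecture.

The experiments in [16] use a different model: conventional RNNs with orthogonal hidden-to-hidden matrices [1, 5]. On the Copying Memory Task, the number of bits that can be memorized rises with each added layer. Orthogonality serves there as an aid to optimization, and the theory does not cover the resulting networks. This leaves a question: *does each layer of an orthogonal RNN provide memory that no number of channels can replace?*

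Later depth separations concern recurrences that are linear in the hidden state. Lizaire et al. [8] show that depth extends the memory of linear RNNs, although width can compensate for it, and they separate depths of bilinear RNNs by polynomial degree. For state-space models, separations follow from algebraic restrictions on the transition matrices [6, 13]. Zubić et al. [17] separate $L$ from $L+4$ state-space layers at finite precision. For non-linear RNNs, a result of Turek et al. [15] points the other way: one wide layer can simulate an entire stack, with a short delay.

We answer the question affirmatively, for every depth. We also show that the norm constraint is essential, since the separation disappears when the hidden-to-hidden matrix may have norm $1+\varepsilon$.

The rest of this chapter fixes the model and the tools. Chapter 2 presents the task, the two theorems and their implications, and Chapter 3 concludes. Full proofs are given in Appendices A and B.

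## 1.1 Orthogonal and Stable Recurrent Networks

An RNN of depth $L$ with $R$ channels per layer computes

$$
h^{t,l}=\sigma\big(W^{H,l}h^{t-1,l}+W^{I,l}h^{t,l-1}+c^l\big),\qquad l=1,\dots,L,
$$

from fixed initial states. Here $h^{t,0}=f(x^t)$ encodes the input symbol, and the scalar output $y^t$ is an affine function of $h^{t,L}$. The RNN is *orthogonal* if every $W^{H,l}$ is orthogonal. The encoding is *positional* if $f$ may also depend on $t$. Our constructions use the ReLU activation $[z]_+=\max\{z,0\}$.

Our lower bound applies to a much larger class. Norms are Euclidean for vectors and spectral for matrices.

**Definition 1.1.** Let $G,B\ge1$. Consider a network

$$
h^{t,1}=F_{t,1}(h^{t-1,1},0,x^t),\qquad h^{t,l}=F_{t,l}(h^{t-1,l},h^{t,l-1},x^t)\quad(2\le l\le L),
$$

with states in $\mathbb R^R$ and fixed initial states. It is *$(G,B)$-stable* on a set of input sequences if:

1. On these inputs, every state has norm at most $B$.
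2. The output is a $G$-Lipschitz function of the top state.
3. For all $t,l,x$ and all $h,h',u,u'$ of norm at most $B$,
$$
\|F_{t,l}(h,u,x)-F_{t,l}(h',u',x)\|\le\|h-h'\|+G\|u-u'\|.\tag{1}
$$

An orthogonal RNN with a 1-Lipschitz activation satisfies (1) whenever $\|W^{I,l}\|\le G$ for $l\ge2$. This covers ReLU, tanh, and the modReLU of [1, 5] with non-positive bias. With positive bias, modReLU is discontinuous and is not covered. The encoding and the input weights of the first layer are unrestricted. The bound on the states is automatic for bounded activations. For other activations it excludes state explosion, one of the failure modes discussed in [16].

## 1.2 Basic Concepts in Covering and Information Theory

Logarithms are to base 2. By the usual volume argument, a ball of radius $B$ in $\mathbb R^R$ can be partitioned into at most

$$
(1+4B/\delta)^R\tag{2}
$$

cells of diameter at most $\delta$. The use of such partitions to bound the memory of an analog machine goes back to Rabin [11]. See Maass and Orponen [9] for neural networks.

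We write $I(\cdot\,;\cdot\mid\cdot)$ for conditional mutual information, and use its chain rule and Pinsker's inequality [2]. The latter implies that for a uniform bit $Y$, any random variable $Z$ and any predictor $g$,

$$
\Pr[g(Z)=Y]\le\tfrac12+\sqrt{I(Y;Z)/2}.\tag{3}
$$

# Chapter 2. Theoretical Analysis

Section 2.1 introduces a memory task with several time-scales. Section 2.2 uses it to separate consecutive depths, and Section 2.3 relates the result to the Start-End separation rank.

## 2.1 The Staged Recall Task

The network first reads a binary string. A suffix of the string is then replayed in $L$ installments, working backward from its end, with a pause after each installment. The network must report the bit that precedes the replayed suffix.

Formally, fix integers $b_1,\dots,b_L\ge2$. Put $m_l=b_{l+1}\cdots b_L$, so that $m_L=1$, and put $m=m_0$. An instance of $\mathrm{Recall}(b_1,\dots,b_L)$ consists of data $s\in\{0,1\}^m$ and indices $i_l\in\{0,\dots,b_l-1\}$. These determine a factorization

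$$
s=w\,p_L\cdots p_2\,p_1,\qquad |p_l|=i_lm_l .
$$

Since $\sum_l i_lm_l\le m-1$, the string $w$ is non-empty. Its last bit is the *label*.

Each input symbol $x^t=(\kappa_t,a_t)$ holds a stage number and a bit. The stages occur in increasing order:

| Stage | Bits presented |
|---|---|
| $0$ | the data $s$ |
| $2l-1$, for $1\le l\le L$ | the installment $p_l$, which may be empty |
| $2l$, for $1\le l\le L$ | a pause of $3^{\lvert p_l\rvert}$ zeros |
| $2L+1$ | $L$ closing zeros |

For example, take $(b_1,b_2)=(3,2)$, $s=011010$ and $i_1=i_2=1$. The network reads $011010$, then $10$, a pause of 9 steps, then $0$, a pause of 3 steps, and 2 closing steps. Here $w=011$, so the label is 1.

A network *answers correctly* if its final output is at least $1$ when the label is 1, and at most $-1$ when the label is 0. A smaller margin $\gamma$ amounts to replacing $G$ by $G/\gamma$. In a *random instance*, the data and the indices are independent and uniform. The greatest length $T_{\max}$ of an instance satisfies

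$$
3^{m/2}\le T_{\max}\le(L+1)3^m.\tag{4}
$$

## 2.2 Separating Between Consecutive Depths

**Theorem 1.** *Let $L\ge1$.*

1. *There is one orthogonal ReLU RNN of depth $L+1$, with 24 channels per layer and one-hot inputs, that correctly answers every instance of $\mathrm{Recall}(b_1,\dots,b_L)$, for all $b_1,\dots,b_L$. It is $(O(1),10L)$-stable on these instances.*

2. *Suppose a network of depth at most $L$, with $R$ channels per layer, is $(G,B)$-stable on the instances of $\mathrm{Recall}(b_1,\dots,b_L)$. Then it answers a random instance correctly with probability at most*
$$
\frac12+\sqrt{2R\left(\sum_{l=1}^L\frac1{b_l}+\frac{\log(9BGL)}{b_L}\right)}.\tag{5}
$$

3. *For any given $b_1,\dots,b_L$, there is an orthogonal ReLU RNN of depth $L$, with $6b_1+18$ channels per layer and a positional encoding, that answers every instance correctly. It is $(G,B)$-stable on them with $G,B=O(b_1+L)$.*

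Both constructions also work with modReLU, by Lemma 1 in Appendix A.4.

To interpret the theorem, call the task solved when the accuracy exceeds 99%, as in [16]. First take every $b_l$ equal to $b$. By (5), a depth-$L$ solution requires

$$
R\ \ge\ \frac{b}{9\,(L+\log(9BGL))}.
$$

Thus no fixed width replaces the extra layer. Now fix $L$, allow positional encodings, and let $G$ and $B$ be polynomial in $R$. By items 2 and 3, the largest solvable data length $m=b^L$ lies between $\Omega(R^L)$ and $O((R\log R)^L)$. With one more layer, it is unlimited.

Large weights are also a costly substitute. Fix $R$, take $b_l=20RL$ for $l<L$, and let $b_L$ grow. Then (5) forces $\log(18BGL)\ge b_L/(15R)$. By (4), this gives $BG=\Omega(T_{\max}^{\,c})$ for some $c=c(R,L)>0$. At depth $L$ and fixed width, the states or the weights must grow polynomially with the sequence length.

The pauses are exponentially long in the amount of data. In terms of sequence length, the width gap is therefore about $(\log T_{\max})^{1/L}$, and item 3 shows that this task gives no more in the model of Definition 1.1. For the same reason, the deep network needs only $O(\log T_{\max})$ ternary digits per activation.

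*Proof sketch of Theorem 1.* The first layer stores the data as a point of the Cantor set, as in the stack encoding of Siegelmann and Sontag [14]. Subtracting the code of an installment $p$ leaves the code of the remaining data, scaled by $3^{-|p|}$. The next layer adds this small number to its own state at every step of the pause, which restores it to full scale. Each installment uses up one layer. This makes concrete the suggestion in [16] that the power of depth comes from duplicating hidden states. For item 3, a wide first layer stores a separate code for each possible value of $i_1$, which saves one restoration.

For item 2, we round the state of layer $l$ just before installment $l$ begins. By (1), layer $l$ cannot enlarge its own rounding error, however long the next pause is. The layers above can enlarge it, but we round those only after that pause, when much less time remains. About $Rm_l$ bits therefore suffice to describe layer $l$. These bits are fixed before $i_l$ is known, so they must serve $b_l$ candidate blocks of $m_l$ bits each. If $R$ is much smaller than $b_l$, they reveal little about the selected block. We iterate this step by the round-elimination method of Miltersen, Nisan, Safra and Wigderson [10], in its information-theoretic form [12]. ∎

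The non-expansiveness in (1) cannot be relaxed.

**Claim 1.** *For every $L\ge1$ and $\varepsilon>0$, there is a one-layer ReLU RNN with $\|W^H\|\le1+\varepsilon$ that correctly answers every instance of $\mathrm{Recall}(b_1,\dots,b_L)$, for all $b_1,\dots,b_L$, with uniformly bounded states.*

The proof, in Appendix A.4, rescales the delay construction of [15].

## 2.3 The Start-End Separation Rank of Orthogonal RNNs

For even $T$, the Start-End separation rank of a function of $x^1,\dots,x^T$ is the least number of terms in a representation

$$
\sum_\nu g_\nu(x^1,\dots,x^{T/2})\,g'_\nu(x^{T/2+1},\dots,x^T).
$$

We want to count only dependencies that are visible at the scale of the margin. Let $\widetilde{\mathrm{sep}}(y^T)$ be the least Start-End separation rank of a function that is within $1/2$ of $y^T$ on every input.

**Theorem 2.**

1. *If a network of depth $L$ with $R$ channels is $(G,B)$-stable on all inputs, then*
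$$
\widetilde{\mathrm{sep}}(y^T)\le(9BGL)^{RL}\,(GT)^{RL(L-1)/2}.
$$

2. *There is an absolute constant $c>0$ such that, for every $d\ge1$, some orthogonal ReLU RNN of depth two satisfies $\widetilde{\mathrm{sep}}(y^T)\ge T^{cd}$ for all large even $T$. It has $O(d)$ channels and input coordinates, and its states are bounded on all inputs.*

This is the counterpart, for orthogonal RNNs, of the main theorem of [16]. The rank is bounded at depth one, and its best growth rate at depth two is $T^{\Theta(R)}$. Our lower bound concerns particular weights, whereas the one for RACs holds for almost all weights.

Theorem 2 also limits this way of comparing depths. For any stable network of depth $L$ and width $R$, some depth-two network of width $O(RL^2)$ has larger rank on all sufficiently long sequences. By Theorem 1, a stable depth-two network of any width still fails at Staged Recall with two installments.

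# Chapter 3. Conclusion

We proved a strict depth hierarchy for orthogonal RNNs with bounded states and a margin. It follows from one property of these networks: a layer can preserve a small difference between two histories, but only a higher layer can amplify it. The orthogonality constraint in the experiments of [16] is therefore enough, in this setting, to make depth necessary for memory.

Our results concern expressiveness and make no claim about training. They also do not settle the conjecture of [16] for RACs. We leave open whether another task gives a width gap that is polynomial in the sequence length, and whether a hierarchy persists for ReLU networks with unbounded states.

# Appendix A. Deferred Proof of Theorem 1

In both constructions we first build a ReLU network whose hidden-to-hidden matrices have norm at most 1. Lemma 1 then makes them orthogonal by doubling the width.

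## A.1 The Network of Depth $L+1$

Define the value of a binary string by $v(\text{empty})=0$ and $v(ua)=(v(u)+2a)/3$ for a bit $a$. Then $0\le v<1$ and

$$
v(up)=v(p)+3^{-|p|}v(u).\tag{6}
$$

Moreover, $v(u)\ge2/3$ if $u$ ends in 1, and $v(u)\le1/3$ if $u$ ends in 0. All initial states below are zero.

**Control units.** Each layer holds a copy of the current bit $a_t$. Layer $l$ also holds the five numbers $\eta_j=[\kappa_t-j]_+$ for $2l-1\le j\le2l+3$. Layer 1 obtains them from its one-hot input. Layer $l\ge2$ obtains them from the layer below, as

$$
\eta_j=[\eta_{2l-3}-(j-2l+3)]_+ .
$$

These six units have no recurrent weights. Since $\mathbf 1[\kappa_t\ge j]=\eta_{j-1}-\eta_j$, layer $l$ can use the indicators $\mathbf 1[\kappa_t\ge j]$, for $2l-2\le j\le2l+1$, as linear inputs.

**Registers.** A register consists of three units, and its *content* $\rho$ is their mean. At each step it receives a bit $a$ and one of three modes, *write*, *hold* or *clear*, with $a=0$ in hold mode. Its units are

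$$
r_1^t=\big[\rho^{t-1}+2a-3\cdot\mathbf 1[\text{clear}]\big]_+,\qquad
r_2^t=r_3^t=\big[\rho^{t-1}-3+3\cdot\mathbf 1[\text{hold}]\big]_+ .
$$

If $\rho^{t-1}\in[0,1]$, the new content is $(\rho^{t-1}+2a)/3$ in write mode, $\rho^{t-1}$ in hold mode, and $0$ in clear mode. The recurrent matrix has all entries equal to $1/3$, so its norm is 1.

Layer $l$ has a register $P_l$ that writes in stage $2l-1$, holds in stage $2l$, and clears otherwise. For $l\le L$, its content is $v(p_l)$ throughout stage $2l$ and zero afterward.

Layer 1 has a second register $A_1$, which receives the bit $a_t\mathbf 1[\kappa_t=0]$. It writes in stage 0, holds in stages 1 and 2, and then clears.

**Accumulators.** For $1\le l\le L$, layer $l+1$ has one more unit,

$$
A_{l+1}^t=\Big[A_{l+1}^{t-1}+A_l^t-P_l^t-2+2\cdot\mathbf 1[2l\le\kappa_t\le2l+2]\Big]_+ .\tag{7}
$$

Put $w_0=s$ and define $w_l$ by $w_{l-1}=w_lp_l$, so that $w_L=w$. We prove the following by induction on $l$:

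> $(*)$ $A_l$ always lies in $[0,1]$. It equals $v(w_{l-1})$ from the last step of stage $2l-2$ through stage $2l$, and it is zero after stage $2l$.

For $l=L+1$, the statement refers only to the stages that exist. The case $l=1$ holds by construction. Assume $(*)$ for $l$, and consider (7).

- Before stage $2l$, the term $-2$ keeps $A_{l+1}$ at zero.
- At each of the $3^{|p_l|}$ steps of stage $2l$, the unit gains $v(w_{l-1})-v(p_l)$, which equals $3^{-|p_l|}v(w_l)$ by (6). It therefore rises to exactly $v(w_l)$.
- In stages $2l+1$ and $2l+2$, both $A_l$ and $P_l$ vanish, so the unit keeps its value.
- After that, the term $-2$ returns it to zero.

This proves $(*)$. The final output $y=6A_{L+1}-3=6v(w)-3$ has the correct sign, with margin 1.

Layer 1 has 12 units and the others have 10. Each recurrent matrix is block diagonal, with blocks of norm at most 1. Weights between layers are bounded by an absolute constant. In each layer, five units are at most $2L$ and the others are at most 3, so the state has norm at most $10L$. Lemma 1 gives item 1. ∎

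## A.2 Lower Bound for Networks of Depth $L$

We may assume that the depth is exactly $L$, since a layer that copies the layer below satisfies (1). Let $\tau_l$ be the last time-step of stage $2l$, so that $\tau_0=m$, and let $T$ be the length of the instance. For $j>l$ we have $|p_j|\le m_l-1$. Hence

$$
T-\tau_l=L+\sum_{j>l}\big(|p_j|+3^{|p_j|}\big)\le L+2L\cdot3^{m_l-1}\le N_l:=L\cdot3^{m_l}.
$$

**Step 1: one short message per layer.** Define tolerances

$$
D_L=\frac1G,\qquad D_l=\frac{D_{l+1}}{2GN_l}\quad(1\le l<L).
$$

By (2), we can partition the ball of radius $B$ into at most $(9B/D_l)^R$ cells of diameter at most $D_l/2$. Let $Q_l$ be the cell that contains $h^{\tau_{l-1},\,l}$. The input up to time $\tau_{l-1}$ is determined by $s,i_1,\dots,i_{l-1}$, and hence so is $Q_l$.

Put $\Lambda=\log(9BGL)$. Since $\sum_{j\ge l}m_j\le2m_l$, the entropy of $Q_l$ satisfies

$$
H(Q_l)\le R\Big(\log(9BG)+\sum_{j=l}^{L-1}\big(\log(2GL)+m_j\log3\big)\Big)\le R\big(4m_l+(L-l+1)\Lambda\big).\tag{8}
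$$

**Step 2: the messages determine the answer.** Write $\Pi_l=(i_1,p_1,\dots,i_l,p_l)$ and $Q_{\le l}=(Q_1,\dots,Q_l)$. Consider two instances with the same $\Pi_L$ and the same $Q_{\le L}$. They have the same times $\tau_l$ and $T$, and the same input symbols after time $\tau_0$. Let $d_l(t)$ be the distance between their states in layer $l$ at time $t$. We claim that

$$
d_l(t)\le D_l\qquad\text{for }\tau_{l-1}\le t\le T.
$$

For $l=1$, inequality (1) gives $d_1(t)\le d_1(\tau_0)\le D_1/2$. For $l\ge2$, inequality (1) and induction give

$$
d_l(t)\le d_l(\tau_{l-1})+G\sum_{t'=\tau_{l-1}+1}^{t}d_{l-1}(t')\le\frac{D_l}2+GN_{l-1}D_{l-1}=D_l .
$$

The two final outputs therefore differ by at most $GD_L=1$. If both instances are answered correctly, their labels must agree. Consequently, some function of $(\Pi_L,Q_{\le L})$ equals the label on every correctly answered instance.

**Step 3: the messages say little about the label.** Let $Y_l$ consist of the $m_l$ data bits that immediately precede $p_l\cdots p_1$. Thus $Y_0=s$, and $Y_L$ is the label. Define

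$$
J_0=0,\qquad J_l=I(Y_l;Q_{\le l}\mid\Pi_l).
$$

Split $Y_{l-1}=Z_{b_l-1}\cdots Z_1Z_0$ into blocks of length $m_l$. When $i_l=i$, we have $p_l=Z_{i-1}\cdots Z_0$ and $Y_l=Z_i$. The index $i_l$ is uniform and independent of $(s,\Pi_{l-1},Q_{\le l})$. The chain rule therefore gives

$$
\begin{aligned}
J_l&=\frac1{b_l}\sum_{i=0}^{b_l-1}I(Z_i;Q_{\le l}\mid\Pi_{l-1},Z_0,\dots,Z_{i-1})\\
&=\frac1{b_l}\,I(Y_{l-1};Q_{\le l}\mid\Pi_{l-1})\ \le\ \frac{J_{l-1}+H(Q_l)}{b_l}.
\end{aligned}
$$

We unroll this recursion and apply (8). Since $m_{l-1}\ge2^{L-l}b_L$ and $\sum_{j\ge0}(j+1)2^{-j}=4$,

$$
J_L\le\sum_{l=1}^L\frac{H(Q_l)}{m_{l-1}}\le4R\left(\sum_{l=1}^L\frac1{b_l}+\frac{\Lambda}{b_L}\right).
$$

The label is uniform and independent of $\Pi_L$, so $I(Y_L;\Pi_L,Q_{\le L})=J_L$. Applying (3) to the function from Step 2 proves (5). ∎

## A.3 The Wide Network of Depth $L$

We replace the first two layers of A.1 by a single layer. It contains the six control units and the register $P_2$ of the old second layer, now fed directly by the encoding. It also contains $b_1$ registers, numbered $i=0,\dots,b_1-1$.

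Register $i$ writes the data bits at times $t\le m-im_1$. Afterward it receives the bit zero and holds, except that it clears whenever

$$
(\kappa_t=1\text{ and }t>m+im_1),\quad\text{or}\quad(\kappa_t\ge2\text{ and }t\le m+im_1),\quad\text{or}\quad\kappa_t\ge5.
$$

All these bits and modes are Boolean functions of $(x^t,t)$, so a positional encoding can supply them.

The first condition clears every register $i<i_1$ during stage 1. The second clears every register $i>i_1$ at the first step of stage 2. Neither applies to register $i_1$, which holds $v(w_1)$. Let $A_2$ be the sum of the contents of the $b_1$ registers. Then $A_2$ satisfies $(*)$, except that its range is $[0,b_1]$.

If $L=1$, we output $6A_2-3$. Otherwise we keep the old layers $3,\dots,L+1$, and replace the gating term in (7) for $A_3$ by $-(b_1+1)(1-\mathbf 1[4\le\kappa_t\le6])$. The induction of A.1 then applies unchanged. The new layer has $3b_1+9$ units, and $G,B=O(b_1+L)$. Lemma 1 gives item 3. ∎

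## A.4 Technical Lemmas and Claims

The following lemma uses the dilation of Halmos [4]. Emami et al. [3] used the same idea of adding silent units to convert contractive ReLU RNNs into orthogonal ones.

**Lemma 1.** *Suppose a ReLU layer has $R$ units, a recurrent matrix $W$ with $\|W\|\le1$, and states of norm at most $B$ on a set of inputs. Then an orthogonal ReLU layer with $2R$ units has the same states on these inputs, padded with zeros. If the layer's inputs are bounded, modReLU can be used in place of ReLU.*

*Proof.* The singular value decomposition of $W$ shows that

$$
\begin{pmatrix}W&(I-WW^\top)^{1/2}\\(I-W^\top W)^{1/2}&-W^\top\end{pmatrix}
$$

is orthogonal. Give the new units initial value zero, no input weights, and bias $-B$. By induction their pre-activations are non-positive, so they remain zero and do not affect the old units.

For modReLU, $\sigma(z)=\operatorname{sign}(z)[|z|-\beta]_+$ satisfies $\sigma(z+\beta)=[z]_+$ whenever $z\ge-2\beta$. The pre-activations are bounded, so it suffices to choose $\beta$ large and add it to every additive bias. ∎

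*Proof of Claim 1.* Take the network of A.1 before applying Lemma 1, and set $h^{t,l}=0$ for $t\le0$. Its biases in layers $l\ge2$ are non-positive, so the equations of those layers also hold at these times. Put $g^{t,l}=\theta^{l-1}h^{t-l+1,\,l}$ for some $\theta>0$. Positive homogeneity of ReLU gives, for $l\ge2$,

$$
g^{t,l}=\big[W^{H,l}g^{t-1,l}+\theta W^{I,l}g^{t-1,l-1}+\theta^{l-1}c^l\big]_+ .
$$

Thus $(g^{t,1},\dots,g^{t,L+1})$ is the state of a single ReLU layer, and it is uniformly bounded. The recurrent matrix has norm at most $1+\theta G$, which is at most $1+\varepsilon$ for small $\theta$. The last block of the final state is $\theta^Lh^{T-L,L+1}$. Time $T-L$ is the end of the last pause, when $A_{L+1}=v(w)$, so a rescaled readout gives the correct answer. ∎

# Appendix B. Deferred Proof of Theorem 2

## B.1 Upper Bound on the Rank

For layer $l$, partition the ball of radius $B$ into cells of diameter at most

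$$
\delta_l=\frac1{2GL\,(GT)^{L-l}}.
$$

Call two first halves equivalent if their states at time $T/2$ lie in the same cell in every layer. Continue two equivalent first halves with a common second half, and let $e_l$ be the largest distance between their states in layer $l$ from time $T/2$ onward. By (1), $e_1\le\delta_1$ and $e_l\le\delta_l+GTe_{l-1}$. Hence $e_L\le1/(2G)$, and the outputs differ by at most $1/2$.

Replacing each first half by a fixed representative of its class therefore changes $y^T$ by at most $1/2$. The resulting function is a sum of one separable term per class. By (2), the number of classes is at most

$$
\prod_{l=1}^L\big(9BGL\,(GT)^{L-l}\big)^R=(9BGL)^{RL}(GT)^{RL(L-1)/2}.\qquad∎
$$

## B.2 Lower Bound at Depth Two

The first layer computes an inner product modulo 2 at an exponentially shrinking scale. The second layer amplifies the result.

**A stack machine.** The machine has $d$ tracks. Track $j$ holds a stack value $z_j$, encoded as in A.1, and a bit $\pi_j$. Both are initially zero. An input letter gives each track a bit $\xi_j$ and a mode $\alpha_j$, equal to 1 for push and 0 for pop. The letter also contains a report bit $\omega$. The top bit of stack $j$ is $\phi_j=[3z_j-1]_+-[3z_j-2]_+$. One step computes

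$$
\begin{aligned}
z_j'&=\big[(z_j+2\xi_j)/3-1+\alpha_j\big]_++\big[3z_j-2\phi_j-\alpha_j\big]_+,\\
\chi_j&=[\phi_j+\xi_j-\alpha_j-1]_+,\\
\pi_1'&=\pi_1\oplus\pi_2\oplus\chi_1,\qquad \pi_j'=\pi_{j+1}\oplus\chi_j\quad(j\ge2),\\
o&=[\pi_1+\omega-1]_+,
\end{aligned}
$$

where $\pi_{d+1}=0$ and $a\oplus a'=[a-a']_++[a'-a]_+$. The bit $\chi_j$ is zero on a push and equals $\phi_j\xi_j$ on a pop. Each step adds $\sum_j\chi_j$ to $\sum_j\pi_j$, modulo 2.

Feed the machine $q=2n+d+1$ letters:

- $n$ pushes, carrying a vector $X\in\{0,1\}^{dn}$;
- $n$ pops, carrying a vector $X'\in\{0,1\}^{dn}$ in the reverse order;
- $d+1$ pops with every $\xi_j=0$.

Only the last letter has $\omega=1$. Before it arrives, the idle pops have merged all the bits $\pi_j$ into $\pi_1$. Hence $o$ is zero until the last step, and then equals $\langle X,X'\rangle\bmod2$. If this value is zero, the whole final state of the machine is zero.

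**An unconstrained recurrent layer.** Include in each letter a separate copy of the constant 1 for every track. One machine step is then computed by a layered ReLU circuit without biases, of constant depth $K$ and size $O(d)$. Values needed at later levels are carried forward by copying units. Each track interacts only with its neighbors, so the weights, fan-in and fan-out are bounded by absolute constants.

Connect the last level of the circuit to the first, and update all units simultaneously. This gives a recurrent layer

$$
\zeta^t=[V\zeta^{t-1}+Uu^{t-1}]_+,\qquad\zeta^0=0,
$$

with binary input vectors $u^t$. Present the letters at times $t_0+1,\ t_0+1+K,\dots$, and let $u^t=0$ at all other times. For $1\le k\le q$, the last level holds the result of $k$ machine steps at time $t_0+1+kK$. Since there are no biases, it is zero at the intervening times. For the same reason, if the inner product is even, the unit $o$ is zero at all times.

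**Making the layer non-expansive.** Fix $\mu\in(0,1)$, and add a start bit $\varsigma^t$ to the input, equal to 1 only at time $t_0$. Introduce a unit $e_j$ for each track, and a unit $g_k$ for each input coordinate $k$. Let $j(k)$ be the track of coordinate $k$, counting $\omega$ in track 1. Define

$$
e_j^t=[\mu e_j^{t-1}+\varsigma^t]_+,\qquad
g_k^t=[\mu e_{j(k)}^{t-1}+u_k^t-1]_+,\qquad
\tilde\zeta^t=[\mu V\tilde\zeta^{t-1}+\mu Ug^{t-1}]_+,
$$

with zero initial values. On the inputs above, induction gives $e_j^t=\mu^{t-t_0}$, $g^t=\mu^{t-t_0}u^t$ and $\tilde\zeta^t=\mu^{t-t_0}\zeta^t$ for $t\ge t_0$.

Let $\tilde o$ be the coordinate of $\tilde\zeta$ that corresponds to $o$. To retain it, add two units $\lambda_+$ and $\lambda_-$, initially zero, with mean $\lambda$:

$$
\lambda_\pm^t=[\lambda^{t-1}\pm\mu\tilde o^{t-1}]_+,\qquad\text{so that}\qquad
\lambda^t=\max\Big\{\lambda^{t-1},\ \tfrac12\big(\lambda^{t-1}+\mu\tilde o^{t-1}\big)\Big\}.\tag{9}
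$$

The units $e,g,\tilde\zeta,\lambda_\pm$ form the first layer. Its recurrent matrix is $E+\mu M$, where $E$ is the orthogonal projection onto the vector that equals 1 on $\lambda_+$ and $\lambda_-$ and 0 elsewhere. No other unit reads $\lambda_\pm$, and $\tilde o$ enters them with opposite signs, so $ME=EM=0$. Every row and column of $M$ has a bounded number of bounded entries. We can therefore choose $\mu$, independently of $d$, so that $\|\mu M\|\le1/2$. Then $\|E+\mu M\|\le1$.

This layer is bounded on all binary input sequences. Indeed, the units other than $\lambda_\pm$ follow a strict contraction with bounded input, and (9) gives $\lambda^t\le\mu\sup_{t'}\tilde o^{t'}$.

**Amplification.** The second layer is the single unit

$$
A^t=[A^{t-1}-\lambda^t]_+,\qquad A^0=1,
$$

which always lies in $[0,1]$. The output is $y^t=2A^t-1$. Lemma 1 makes both layers orthogonal. None of the weights depends on $n$ or $T$.

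For large even $T$, choose

$$
n=\left\lfloor\frac{\log T}{4K\log(1/\mu)}\right\rfloor,\qquad t_0=\frac T2-nK .
$$

Then $X$ is presented in the first half of the input and $X'$ in the second. If their inner product is even, $\lambda$ stays zero and $y^T=1$. If it is odd, then for at least the last $T/4$ steps,

$$
\lambda\ \ge\ \tfrac12\mu^{qK+2}\ \ge\ \tfrac12\mu^{(d+1)K+2}\,T^{-1/2}.
$$

For large $T$ this drives $A$ to zero, so $y^T=-1$.

The Start-End matrix of $y^T$ thus contains the Hadamard matrix $\mathcal H=\big((-1)^{\langle X,X'\rangle}\big)$ of order $N=2^{dn}$. All its singular values equal $\sqrt N$. If a matrix $\mathcal H'$ of rank $r$ is entrywise within $1/2$ of $\mathcal H$, the Eckart–Young theorem gives

$$
N(N-r)\le\|\mathcal H-\mathcal H'\|_F^2\le N^2/4 .
$$

Hence $\widetilde{\mathrm{sep}}(y^T)\ge\frac34\,2^{dn}\ge T^{cd}$ for all large even $T$, with $c=1/(8K\log(1/\mu))$. ∎
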